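\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Short Cavity Proof for the Linear Masked Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A masked diffusion model with a single linear layer, trained on random binary patterns, can complete those patterns from partial cues. Elgorni and Lucibello quantified this with the replica method. Their main result expresses the norm, the loss and the stability distribution of the trained weights through two scalar equations, and yields the exact performance of one-step decoding.

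We give a short and elementary proof of this result, for the exact masked objective, every load $\alpha>0$ and every weight decay $\lambda\ge0$. We use the scalar equations to define an ordinary ridge problem, solve that problem by removing one pattern, and check that its minimizer nearly minimizes the masked objective. The proof needs no replicas, no Gaussian comparison inequality and no universality theorem. It also shows that the scalar equations have exactly one solution.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Masked diffusion language models learn to fill in the hidden tokens of a sequence from the visible ones \citep{austin,sahoo}. When the visible tokens come from a training example, this is the task of an associative memory \citep{hopfield}, and discrete diffusion models have been observed to behave as such memories \citep{pham}.

\citet{el} made the connection quantitative in the linear score model (LSM), a one-layer denoiser trained on $M\approx\alpha L$ uniform binary patterns of length $L$. Their main result is the asymptotic description of the trained weights, together with the one-step retrieval curve that follows from it. The derivation uses a replica-symmetric ansatz, a continuation to zero replicas and a zero-temperature limit, followed by further replica computations with one and two marked patterns for the stabilities. We know of no earlier rigorous proof.

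Rigorous methods are available when the loss sees each sample only through its scalar product with the weights. One can combine Gaussian comparison \citep{tah} with a universality theorem \citep{han}. One can also use the cavity method \citep{mezard,st}, known in statistics as leave-one-out analysis; for recent developments see \citet{bellec} and \citet{zhang}. The closest argument to ours is that of \citet{karoui} for ridge-regularized regression. It expands the minimizer once upon removal of a sample and again upon removal of a coordinate, and it also proves concentration of the norm. The masked loss is not of this type, since it averages over exponentially many scalar products per pattern. For $\lambda=0$ it is not even strongly convex.

Two choices keep our proof short. First, we construct a candidate for the trained weights and then verify it. The candidate minimizes a ridge problem, which is strongly convex even when $\lambda=0$, so we need no a priori estimate on the true minimizer. This rests on the familiar view of masking as Gaussian noise and as a penalty \citep{wang,wager}, and the right value of the penalty already appears in Appendix~B of \citet{el}. Second, we solve the ridge problem with a single expansion. That expansion and the accompanying trace identity are El Karoui's, and we reprove both. In place of his second expansion we use the identity $w\cdot\nabla G(w)=0$ at the minimizer $w$ of the ridge objective $G$. Concentration of the order parameters then follows from uniqueness for the scalar equations.

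The material is arranged in three parts.
\begin{itemize}
\item Section~\ref{sec:model} defines the model and lists the classical inequalities that we use.
\item Section~\ref{sec:cavity} states the characterization of the weights and derives it from three steps, which are proved in the appendices.
\item Section~\ref{sec:retrieval} deduces the accuracy, the one-step retrieval curve, and an explicit form of the accuracy bound of \citet{el}.
\end{itemize}

\section{The Linear Score Model}\label{sec:model}

\subsection{Training Objective}

Let $\xi^1,\dots,\xi^M$ be independent and uniform on $\{\pm1\}^L$, with $M/L\to\alpha\in(0,\infty)$. Masked tokens have the value $0$. Given a masked sequence $x^t$, the LSM assigns to the value $\pm1$ at a masked site $i$ the probability $\sigma(\pm L^{-1/2}\sum_{j\ne i}W_{ij}x^t_j)$, where $\sigma$ is the logistic function.

The rows of $W$ are trained separately, so fix $i$. The $M\times(L-1)$ matrix $A_{\mu j}=\xi_i^\mu\xi_j^\mu/\sqrt L$, $j\neq i$, has independent uniform entries $\pm L^{-1/2}$. Its rows $a_\mu$ have Euclidean norm $\|a_\mu\|\le1$. Let $t$ be uniform on $(0,1)$ and, given $t$, let the mask variables $b_j$ be independent Bernoulli$(1-t)$. Let $z,u$ be further independent standard Gaussians. We write $\av{\cdot}$ for the average over $t,b,z$.

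With $\rho=-\log\sigma$, the training loss $\mathcal L_i$ and the objective $F$ of \citet{el} are, for $x\in\RR^{L-1}$,
\begin{equation}\label{eq:F}
\begin{gathered}
\mathcal L_i(x)=\frac1M\sum_\mu\av{\rho(X_\mu(x))},\qquad X_\mu(x)=\sum_jA_{\mu j}b_jx_j,\\
F(x)=M\mathcal L_i(x)+\frac\lambda2\|x\|^2.
\end{gathered}
\end{equation}
Here the weight $1/t$ of the diffusion loss has cancelled the probability that site $i$ is masked. The trained row $\hat w=(\hat W_{ij})_{j\ne i}$ is the minimizer of $F$, and the stabilities are $\hD_i^\mu=a_\mu\cdot\hat w$. We set $\hat w=0$ if there is no unique minimizer. For $\lambda=0$ this can happen, for example when a column of $A$ has constant sign.

\subsection{Preliminaries}

The function $\rho$ is positive, decreasing and strictly convex, and its first three derivatives are bounded by $1$ in absolute value. Moreover $\rho''(y)$ is a decreasing function of $|y|$, and $|y|\rho''(y)\le1$. We use four classical facts.
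\begin{itemize}
\item \emph{Central limit theorem (CLT).} If $Y_j$ are independent and centered, with total variance $s^2$, the $1$-Wasserstein distance between $\sum_jY_j$ and $sz$ is at most $s^{-2}\sum_j\EE|Y_j|^3$ \citep{goldstein}. In particular, if all $|Y_j|\le\epsilon$, then
\begin{equation}\label{eq:clt}
\Big|\EE g\Big(\sum_jY_j\Big)-\EE g(sz)\Big|\le\epsilon\quad\text{for every $1$-Lipschitz }g.
\end{equation}
\item \emph{Khintchine's inequality.} For independent uniform signs $\eta_j$, one has $\EE|\sum_j\eta_jx_j|^k\le C_k\|x\|^k$.
\item \emph{Operator norm.} One has $\PP(\sqrt L\|A\|>C(\sqrt M+\sqrt L+s))\le2e^{-s^2}$ for all $s>0$ \citep[Theorem~4.4.5]{vershynin}. Thus $\|A\|$ has bounded moments, and is at most a constant with probability tending to one.
\item \emph{Paley--Zygmund inequality.} For $V\ge0$ with $0<\EE V^2<\infty$, one has $\PP(V\ge\EE V/2)\ge(\EE V)^2/(4\EE V^2)$.
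\end{itemize}

\section{Cavity Analysis of the LSM}\label{sec:cavity}

For $q>0$ define
\[
Z(\Delta,q)=(1-t)\Delta+\sqrt{t(1-t)q}\,z,\qquad\ell(\Delta,q)=\av{\rho(Z(\Delta,q))}.
\]
Differentiation and Gaussian integration by parts give
\begin{equation}\label{eq:dl}
\partial_\Delta\ell=\av{(1-t)\rho'(Z)}<0,\qquad2\partial_q\ell=\av{t(1-t)\rho''(Z)}>0.
\end{equation}
Put $f=\ell(\cdot,q)$. This function is positive and convex, and $|f'|,|f''|,|f'''|\le1$. For $\chi\ge0$ let $P_\chi=(\mathrm{id}+\chi f')^{-1}$ be the proximal map of $\chi f$. By implicit differentiation, $P_\chi(h)$ is $1$-Lipschitz in each of $h$ and $\chi$.

With $\hD(u)=P_{\delta q}(\sqrt q\,u)$, the saddle point equations of \citet{el} read
\begin{equation}\label{eq:SP}
q=\alpha\,\EE(\hD(u)-\sqrt q\,u)^2,\qquad
\frac1{\delta q}=\kappa-\frac{\alpha\,\EE[u(\hD(u)-\sqrt q\,u)]}{\delta q\sqrt q},
\end{equation}
where
\begin{equation}\label{eq:kappa}
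\kappa=\lambda+2\alpha\,\EE\,\partial_q\ell(\hD(u),q)>0.
\end{equation}

\begin{theorem}\label{thm}
Let $\alpha>0$ and $\lambda\ge0$. Eq.~\eqref{eq:SP} has exactly one solution with $q,\delta q>0$. For each $i$, the objective $F$ has a unique minimizer with probability tending to one, and in probability
\[
\frac{\|\hat w\|^2}L\to q,\qquad\mathcal L_i(\hat w)\to\EE\,\ell(\hD(u),q),\qquad
\frac1M\sum_\mu g(\hD_i^\mu)\to\EE g(\hD(u))
\]
for every Lipschitz $g$. Moreover $\frac1{LM}\sum_{i,\mu}g(\hD_i^\mu)\to\EE g(\hD(u))$ in $L^1$ for every bounded, almost everywhere continuous $g$.
\end{theorem}

In particular $-\min F/L\to\phi:=-\lambda q/2-\alpha\EE\,\ell(\hD(u),q)$. This is the predicted free entropy. Indeed, once its conjugate parameters are eliminated, the replica functional equals $\phi+[q-\alpha\EE(\hD(u)-\sqrt q\,u)^2]/(2\delta q)$, and the bracket vanishes by Eq.~\eqref{eq:SP}.

\paragraph{Step 1: the scalar equations}
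For given $f$ and $\kappa>0$, and for $r,\chi\ge0$, write
\[
\Delta=P_\chi(ru),\qquad p=-f'(\Delta)>0,\qquad\gamma=\EE\frac{f''(\Delta)}{1+\chi f''(\Delta)}.
\]
Then $\Delta=ru+\chi p$, and integration by parts gives $\EE[up]=-r\gamma$. Consider the norm, trace and virial equations
\begin{align}
r^2&=\alpha\chi^2\,\EE p^2,\tag{N}\label{N}\\
1&=\chi(\kappa+\alpha\gamma),\tag{T}\label{T}\\
\kappa r^2&=\alpha\,\EE[p\Delta].\tag{V}\label{V}
\end{align}
Eq.~\eqref{eq:SP} says that $(r,\chi)=(\sqrt q,\delta q)$ satisfies \eqref{N} and \eqref{T}. For $r,\chi>0$ any two of the three equations imply the third, because
\begin{equation}\label{eq:link}
\chi\big(\kappa r^2-\alpha\EE[p\Delta]\big)=r^2\big(\chi(\kappa+\alpha\gamma)-1\big)+\big(r^2-\alpha\chi^2\EE p^2\big).
\end{equation}

\ref{ap:sp} shows that Eq.~\eqref{eq:SP} has a solution. Fix any solution, and with it $f$ and $\kappa$. The same appendix shows that, for these $f$ and $\kappa$, the point $(\sqrt q,\delta q)$ is the only solution of \eqref{T} and \eqref{V} in $[0,\infty)^2$.

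\paragraph{Step 2: the candidate}
Let $w$ minimize the ridge objective
\begin{equation}\label{eq:G}
G(x)=\sum_\mu f(a_\mu\cdot x)+\frac\kappa2\|x\|^2,
\end{equation}
and let $H=\nabla^2G(w)$. \ref{ap:cavity} shows that the identities $\tr(H^{-1}H)=L-1$ and $w\cdot\nabla G(w)=0$ become \eqref{T} and \eqref{V} in the limit. The outcome is that, in probability and for every Lipschitz $g$,
\begin{equation}\label{eq:ridge}
\frac{\|w\|_\infty}{\sqrt L}\to0,\qquad\frac{\|w\|^2}L\to q,\qquad\frac1M\sum_\mu g(a_\mu\cdot w)\to\EE g(\hD(u)).
\end{equation}

\paragraph{Step 3: verification}
Given $t$, the field $X_\mu(x)$ has mean $(1-t)\,a_\mu\cdot x$ and variance $t(1-t)\|x\|^2/L$. By Eq.~\eqref{eq:clt}, replacing it with $Z(a_\mu\cdot x,q)$ changes the conditional mean of any $1$-Lipschitz function by at most
\begin{equation}\label{eq:eps}
\epsilon(x)=\frac{\|x\|_\infty}{\sqrt L}+\Big|\frac{\|x\|}{\sqrt L}-\sqrt q\Big|.
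\end{equation}
\ref{ap:verify} uses this to show that $\|\nabla F(w)\|/\sqrt L\to0$. It also shows that masking makes $F$ strongly convex near $w$. Hence $F$ has a unique minimizer with probability tending to one, and
\begin{equation}\label{eq:close}
\|\hat w-w\|/\sqrt L\to0\quad\text{in probability}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm}}
We have $\frac1M\sum_\mu|a_\mu\cdot(\hat w-w)|\le\|A\|\|\hat w-w\|/\sqrt M$. So by Eq.~\eqref{eq:close}, all three limits in Eq.~\eqref{eq:ridge} hold for $\hat w$. In particular $\epsilon(\hat w)\to0$. The limit of the loss follows, since $\mathcal L_i(\hat w)$ is within $\epsilon(\hat w)$ of $\frac1M\sum_\mu f(\hD_i^\mu)$.

This argument applies to every solution of Eq.~\eqref{eq:SP}, while $\hat w$ does not depend on the solution chosen. Hence $q$ is unique, and \eqref{N} then determines $\delta q$ (\ref{ap:sp}).

Finally, $\hD(u)$ has a density, because $P_{\delta q}$ has a Lipschitz inverse. For bounded, almost everywhere continuous $g$, the average over one row therefore converges in probability, hence in $L^1$. These row averages are identically distributed, so their mean converges in $L^1$ too. \hfill$\square$

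\section{Retrieval}\label{sec:retrieval}

\subsection{Accuracy}

Now fix a masking level $t\in[0,1)$, a pattern $\nu$ and a masked site $i$. Reveal a set $C$ of the other sites correctly and a disjoint set $E$ incorrectly. The sets are uniformly random, with prescribed sizes $|C|/L\to c$ and $|E|/L\to e$, where $c+e=1-t$. Put $m=c-e$. The field at site $i$, multiplied by the correct token, is
\[
h=\sum_jy_js_j,\qquad y_j=A_{\nu j}\hat w_j,\qquad s_j=\II(j\in C)-\II(j\in E).
\]
The accuracy at temperature $\tau\ge0$ is $\EE\,\sigma(h/\tau)$. For $\tau=0$, which is greedy decoding, $\sigma(\cdot/\tau)$ means the step function. We show that the accuracy converges to the predicted value
\begin{equation}\label{eq:acc}
\mathcal A_t(m)=\EE\,\sigma\Big(\tau^{-1}\big(m\hD(u)+\sqrt{q(1-t-m^2)}\,z\big)\Big).
\end{equation}

We first make the $s_j$ independent, using the coupling of \citet{hajek}. Take independent uniform $U_j\in(0,1)$, and let $C$ index the $|C|$ smallest and $E$ the $|E|$ largest. Put $s'_j=\II(U_j\le c)-\II(U_j>1-e)$. The differences $d_j=s_j-s_j'$ are exchangeable, and $\delta=\EE d_j^2\to0$ by the law of large numbers. Since $|\EE d_jd_k|\le\delta$,
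\[
\EE\Big[\Big(\sum_jy_jd_j\Big)^2\,\Big|\,A\Big]\le\delta\Big(2\sum_jy_j^2+\Big(\sum_jy_j\Big)^2\Big).
\]
Here $\sum_jy_j^2\to q$ in probability. Also $\sum_jy_j=\hD_i^\nu$ converges in law to $\hD(u)$, by Theorem~\ref{thm} and exchangeability of the patterns. Thus $h-\sum_jy_js'_j\to0$ in probability.

The $s'_j$ are independent, with mean $m$ and variance $1-t-m^2$, and $\max_j|y_j|\le\epsilon(\hat w)\to0$. Applying Eq.~\eqref{eq:clt} given $A$, we find that $h$ converges in law to $m\hD(u)+\sqrt{q(1-t-m^2)}\,z$. At least one of these two independent terms has a density, so Eq.~\eqref{eq:acc} follows for all $\tau\ge0$.

\subsection{One-Step Retrieval}

Reveal a fraction $1-t$ of a pattern without errors, and decode all other tokens at once. Given that $i$ is masked, the revealed set is uniform among the other sites, so Eq.~\eqref{eq:acc} applies with $m=1-t$. By linearity, the final overlap $m_{\mathrm{out}}$ with the pattern satisfies
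\begin{equation}
\EE\,m_{\mathrm{out}}\to1-2t\big(1-\mathcal A_t(1-t)\big).
\end{equation}

\subsection{An Explicit Bound for Greedy Decoding}

\citet{el} also bound the greedy error by $e^{-c_t/\alpha}$, for small $\alpha$ and some $c_t>0$. In fact, for all $\lambda\ge0$ and $\alpha\le1$,
\begin{equation}\label{eq:bound}
1-\mathcal A_t(1-t)\le\exp\Big(-\frac{(1-t)(1-\alpha)}{2\alpha}\Big).
\end{equation}
To see this, recall that a $1$-Lipschitz function $Y$ of a standard Gaussian vector has $\Var Y\le1$ and $\PP(Y\le\EE Y-s)\le e^{-s^2/2}$ for $s\ge0$ \citep[Theorems~3.20 and~5.6]{blm}.

The function $S(u)=\hD(u)/\sqrt q$ has derivative in $(0,1]$, so both $S$ and $S-u$ are $1$-Lipschitz. The latter is positive, with second moment $1/\alpha$ by Eq.~\eqref{eq:SP}. Hence $\EE S=\EE(S-u)\ge\sqrt{1/\alpha-1}$. For $m=1-t$, the field in Eq.~\eqref{eq:acc} is a positive multiple of $Y=\sqrt{1-t}\,S(u)+\sqrt t\,z$, which is $1$-Lipschitz in $(u,z)$. Taking $s=\EE Y$ gives Eq.~\eqref{eq:bound}.

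\section{Conclusions}

Up to an error of norm $o(\sqrt L)$, a trained row of the LSM minimizes the ridge objective \eqref{eq:G}, whose penalty stays positive without weight decay. One cavity expansion for this objective proves the replica description of the weights and the one-step retrieval curve.

We have not treated the other topics of \citet{el}, namely step-by-step decoding, perfect retrieval at vanishing load, and the pinned Hopfield model. For learned weights their step-by-step closure is an approximation. An exact version would need the joint law of the rows of $\hat W$, which our single-row argument does not provide.

\appendix

\section{Saddle Point Equations}\label{ap:sp}

Fix $f$ and $r>0$. For each $u$, the quantity $\chi p=P_\chi(ru)-ru$ vanishes at $\chi=0$ and has $\chi$-derivative $p/(1+\chi f''(\Delta))>0$. It tends to infinity with $\chi$: otherwise $\Delta$ would stay bounded, so $p$ would stay away from zero, a contradiction. By monotone convergence, \emph{\eqref{N} has exactly one root $\chi>0$}.

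\subsection{Existence}

For $r>0$ take $f=\ell(\cdot,r^2)$, let $\chi$ be the root of \eqref{N}, and put $\kappa=\lambda+2\alpha\EE\,\partial_q\ell(\Delta,r^2)$. The right side of \eqref{N} is jointly continuous in $(r,\chi)$ and strictly increasing in $\chi$, so the root is continuous in $r$. Hence so is
\[
J(r)=\kappa r^2-\alpha\EE[p\Delta].
\]
By Eq.~\eqref{eq:link}, a zero of $J$ gives a solution $(q,\delta q)=(r^2,\chi)$ of Eq.~\eqref{eq:SP}. We show that $J$ changes sign.

As $r\to0$, \eqref{N} gives $\Delta=ru+\chi p\to0$ in $L^2$. Then $p\to1/4$ by Eq.~\eqref{eq:dl}, and so $\chi\to0$ by \eqref{N}. Since $\kappa+\alpha\gamma\le\lambda+2\alpha$, Eq.~\eqref{eq:link} gives $J(r)<0$ for small $r$.

For large $r$, put $Z=Z(\Delta,r^2)$. Eq.~\eqref{eq:dl} and integration by parts in $z$ give $J=\lambda r^2+\alpha\EE\av{Z\rho'(Z)}$. By convexity $Z\rho'(Z)\ge\rho(Z)-\log2$, and by \eqref{N} we have $\EE\Delta\le r/\sqrt\alpha$. Jensen's inequality and $\rho(y)\ge y_-=\max(-y,0)$ now give
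\[
\frac{J(r)}\alpha+\log2\ge\ell\Big(\frac r{\sqrt\alpha},r^2\Big)\ge r\,\Big\langle\Big(\frac{1-t}{\sqrt\alpha}+\sqrt{t(1-t)}\,z\Big)_-\Big\rangle\to\infty.
\]

\subsection{Uniqueness at Fixed Loss and Penalty}

Fix $f$ and $\kappa>0$, and let $r,\chi\ge0$ solve \eqref{T} and \eqref{V}. Then $\chi>0$ by \eqref{T}. Eq.~\eqref{eq:link} gives \eqref{N}, and so $r>0$.

Mark a second solution with bars. The Cauchy--Schwarz inequality and \eqref{N} give
\[
\alpha\EE[p\bar\Delta]=\alpha\bar r\,\EE[pu]+\alpha\EE[p\,\bar\chi\bar p]\le\bar r\Big(\alpha\EE[pu]+\sqrt{\alpha\EE p^2}\Big).
\]
Equality holds when the two solutions coincide, so by \eqref{V} the last bracket is $\kappa r$. Thus $\alpha\EE[p\bar\Delta]\le\kappa r\bar r$, and likewise $\alpha\EE[\bar p\Delta]\le\kappa r\bar r$. Since $-f'$ is decreasing,
\[
0\ge\alpha\EE[(p-\bar p)(\Delta-\bar\Delta)]\ge\kappa(r-\bar r)^2.
\]
So $r=\bar r$, and then $\chi=\bar\chi$ by \eqref{N}. This argument is a direct form of the Hilbert space convexity used by \citet{bk}.

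\section{Cavity Computation}\label{ap:cavity}

We prove Eq.~\eqref{eq:ridge}. In this appendix $Y=O(\delta_L)$ means that every moment of $|Y|/\delta_L$ is bounded in $L$, and $Y=o(1)$ means that every moment of $|Y|$ tends to zero. For vectors and matrices we use the Euclidean and operator norms. By H\"older's inequality these symbols multiply as usual. Set
\[
\Delta_\mu=a_\mu\cdot w,\qquad r_L=\|w\|/\sqrt L,\qquad\chi_L=\tr H^{-1}/L.
\]
We repeatedly use the strong convexity bound
\begin{equation}\label{eq:sc}
\kappa\|x-x'\|\le\|\nabla G(x)-\nabla G(x')\|,
\end{equation}
which also holds when a pattern is removed from $G$.

\subsection{A Priori Bounds}

We have $\kappa\|w\|^2/2\le G(0)=Mf(0)$ and $H\succeq\kappa I$. So $(r_L,\chi_L)$ lies in a fixed rectangle $[0,R]\times[0,1/\kappa]$.

Let $x$ minimize $G$ subject to $x_j=0$. Then $x$ and $Ax$ are independent of column $j$ of $A$, and only the $j$th entry of $\nabla G(x)$ can be nonzero. Eq.~\eqref{eq:sc} and Khintchine's inequality give
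\[
\kappa|w_j|\le\Big|\sum_\mu A_{\mu j}f'(a_\mu\cdot x)\Big|=O(1).
\]
Hence $\|w\|_\infty\le\|w\|_4=O(L^{1/4})$, which gives the first limit in Eq.~\eqref{eq:ridge}.

\subsection{Removing One Pattern}

Write $a=a_1$, and let $B$ consist of the other rows of $A$. Let $G_0$ be the objective without pattern $1$, with minimizer $v$. Define $H_0,r_0,\chi_0$ from $G_0$ and $v$ in the same way as $H,r_L,\chi_L$. All of these depend only on $B$. With $p_1=-f'(\Delta_1)\in(0,1)$, stationarity of $w$ reads
\[
\nabla G_0(w)=p_1a.
\]
By Eq.~\eqref{eq:sc}, $\|w-v\|\le1/\kappa$. Therefore $r_L=r_0+o(1)$ and $\|v\|_\infty=O(L^{1/4})$. Also $\Delta_1=a\cdot v+O(1)=O(1)$, by Khintchine's inequality.

Put $y=H_0^{-1}a$ and condition on $B$. The rows of $BH_0^{-1}$ have norm at most $1/\kappa$. By Khintchine's inequality each entry of $By$ is $O(L^{-1/2})$, so $\|By\|_4=O(L^{-1/4})$. The bounded variable $a\cdot y$ has conditional mean $\chi_0$ and conditional variance $2L^{-2}\sum_{j\ne k}(H_0^{-1})_{jk}^2\le2/(\kappa^2L)$. So $a\cdot y=\chi_0+o(1)$.

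Since $\nabla G_0(v)=0$, $H_0y=a$ and $|f'''|\le1$, Taylor's formula gives the deterministic bound
\[
\|\nabla G_0(v+p_1y)-p_1a\|\le\|B\|\,\|By\|_4^2.
\]
The right side is $o(1)$, so Eq.~\eqref{eq:sc} gives
\begin{equation}\label{eq:expansion}
w=v+p_1y+o(1).
\end{equation}
We multiply this by $a^\top$, which gives $\Delta_1+\chi_0f'(\Delta_1)=a\cdot v+o(1)$, and also by $B$. The result is
\begin{equation}\label{eq:fields}
\Delta_1=P_{\chi_0}(a\cdot v)+o(1),\qquad\max_{\mu\ge2}|\Delta_\mu-a_\mu\cdot v|=o(1).
\end{equation}

The second estimate and $\|B\|=O(1)$ imply $H=H_0+f''(\Delta_1)aa^\top+o(1)$. Insert this in $H^{-1}-H_0^{-1}=H^{-1}(H_0-H)H_0^{-1}$. The rank-one term contributes at most $\kappa^{-2}$ to the trace in absolute value, so $\chi_L=\chi_0+o(1)$. We also get $Hy=(1+\chi_0f''(\Delta_1))a+o(1)$. Multiplying by $a^\top H^{-1}$ and using $a\cdot y=\chi_0+o(1)$ gives
\begin{equation}\label{eq:leverage}
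a_\mu^\top H^{-1}a_\mu=\frac{\chi_L}{1+\chi_Lf''(\Delta_\mu)}+o(1)
\end{equation}
for $\mu=1$. By exchangeability this holds for every $\mu$, with identically distributed errors.

\subsection{Stability Distribution}

Let $g$ be Lipschitz on $\RR\times[0,1/\kappa]$. Then $\bar g(r,\chi)=\EE g(P_\chi(ru),\chi)$ is Lipschitz too. Put
\[
D_\mu=g(\Delta_\mu,\chi_L)-\bar g(r_L,\chi_L)=O(1),\qquad D=\frac1M\sum_\mu D_\mu.
\]
Recall that $(r_L,\chi_L)=(r_0,\chi_0)+o(1)$. The second estimate in Eq.~\eqref{eq:fields} therefore gives $D=D^0+o(1)$, where
\[
D^0=\frac1M\sum_{\mu\ge2}g(a_\mu\cdot v,\chi_0)-\bar g(r_0,\chi_0)
\]
depends only on $B$.

Given $B$, the sum $a\cdot v$ has independent centered terms bounded by $\|v\|_\infty/\sqrt L=o(1)$, and it has variance $r_0^2$. So the first estimate in Eq.~\eqref{eq:fields} and Eq.~\eqref{eq:clt} give $\EE[D_1\mid B]=o(1)$. By exchangeability,
\begin{equation}\label{eq:lln}
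\EE D^2=\EE[DD_1]=\EE\big[D^0\,\EE[D_1\mid B]\big]+o(1)\to0.
\end{equation}

\subsection{Closing the Equations}

The identities $\tr(H^{-1}H)=L-1$ and $w\cdot\nabla G(w)=0$ read
\[
1-\frac1L=\kappa\chi_L+\frac1L\sum_\mu f''(\Delta_\mu)\,a_\mu^\top H^{-1}a_\mu,\qquad
\kappa r_L^2=-\frac1L\sum_\mu\Delta_\mu f'(\Delta_\mu).
\]
Insert Eq.~\eqref{eq:leverage} in the first. Then apply Eq.~\eqref{eq:lln} to the functions
\[
g(x,\chi)=\frac{\chi f''(x)}{1+\chi f''(x)}\qquad\text{and}\qquad g(x,\chi)=xf'(x).
\]
Both are Lipschitz. For the second this follows from
\[
|x|f''(x)\le\av{(|Z|+\sqrt q\,|z|)\rho''(Z)}\le1+\sqrt q,\qquad Z=Z(x,q).
\]

We conclude that $(r_L,\chi_L)$ satisfies \eqref{T} and \eqref{V} up to errors that vanish in probability. These equations are continuous on the compact rectangle containing $(r_L,\chi_L)$, and by \ref{ap:sp} their only solution is $(\sqrt q,\delta q)$. Hence $(r_L,\chi_L)\to(\sqrt q,\delta q)$ in probability. Together with Eq.~\eqref{eq:lln}, this proves the other two limits in Eq.~\eqref{eq:ridge}.

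\section{Return to the Masked Loss}\label{ap:verify}

We prove Eq.~\eqref{eq:close}. Limits in this appendix are in probability.

\subsection{Gradient}

Write $X_\mu=X_\mu(w)$ and $\epsilon=\epsilon(w)$, so that $\epsilon\to0$ by Eq.~\eqref{eq:ridge}. Given $t$ and the other mask variables, the covariance of $b_j$ with any $\psi(b_j)$ is $t(1-t)(\psi(1)-\psi(0))$. Switching $b_j$ from $0$ to $1$ changes $X_\mu$ by $A_{\mu j}w_j$. Taylor's formula therefore gives
\[
\av{b_j\rho'(X_\mu)}=\av{(1-t)\rho'(X_\mu)}+A_{\mu j}w_j\av{t(1-t)\rho''(X_\mu)}+R_{\mu j},
\]
with $|R_{\mu j}|\le w_j^2/L$. Multiplying by $A_{\mu j}$ and summing over $\mu$,
\[
\partial_jF(w)=\sum_\mu A_{\mu j}\av{(1-t)\rho'(X_\mu)}+\kappa_Lw_j+\sum_\mu A_{\mu j}R_{\mu j},
\]
where $\kappa_L=\lambda+\frac1L\sum_\mu\av{t(1-t)\rho''(X_\mu)}$.

By Eqs.~\eqref{eq:dl} and~\eqref{eq:eps}, the two mask averages are within $\epsilon$ of $f'(\Delta_\mu)$ and $2\partial_q\ell(\Delta_\mu,q)$ respectively. Since $\partial_q\ell(\cdot,q)$ is Lipschitz, Eqs.~\eqref{eq:ridge} and~\eqref{eq:kappa} give $\kappa_L\to\kappa$. Subtracting $0=\partial_jG(w)=\sum_\mu A_{\mu j}f'(\Delta_\mu)+\kappa w_j$, we obtain
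\begin{equation}\label{eq:grad}
\frac{\|\nabla F(w)\|}{\sqrt L}\le\epsilon\|A\|\sqrt{\frac ML}+\Big(|\kappa_L-\kappa|+\epsilon\frac ML\Big)r_L\to0.
\end{equation}

\subsection{Curvature}

Choose a constant $K\ge R+2$ such that $\|A\|\le K$ with probability tending to one, and fix such an $A$. Let $\|x\|\le K\sqrt L$ and $\|y\|=1$. Below, $\PP$ and $\EE$ refer to $t$, the masks and a uniformly chosen index $\mu$.

For every mask, $\sum_\mu X_\mu(x)^2\le K^4L$. By Chebyshev's inequality there is a constant $T$, independent of $x$ and $L$, with $\PP(|X_\mu(x)|>T)\le1/432$.

Let $b'$ be an independent copy of $b$ given $t$, and put $Y=\sum_jA_{\mu j}y_j(b_j-b_j')$. Given $t$, the differences $b_j-b'_j$ are independent, symmetric and bounded by $1$, with variance $2t(1-t)$. So $\EE Y^2=1/(3L)$ and $\EE Y^4\le3/L^2$. The Paley--Zygmund inequality gives $\PP(Y^2\ge1/(6L))\ge1/108$. Since $Y$ is the difference of two copies of $X_\mu(y)$, it follows that $\PP(X_\mu(y)^2\ge1/(24L))\ge1/216$.

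With probability at least $1/432$ we thus have both $|X_\mu(x)|\le T$ and $X_\mu(y)^2\ge1/(24L)$. Hence, for a constant $c_0>0$,
\begin{equation}\label{eq:curv}
y^\top\nabla^2F(x)\,y\ge M\,\EE\big[\rho''(X_\mu(x))X_\mu(y)^2\big]\ge\frac{M\rho''(T)}{432\cdot24\,L}\ge c_0.
\end{equation}

This bound holds throughout the ball $\|x-w\|\le2\sqrt L$. On that ball
\[
F(x)-F(w)\ge\|x-w\|\Big(\frac{c_0}2\|x-w\|-\|\nabla F(w)\|\Big).
\]
Fix $\eta\in(0,1)$. By Eq.~\eqref{eq:grad}, with probability tending to one the right side is positive on the sphere $\|x-w\|=\eta\sqrt L$. The convex function $F$ then attains its minimum, and all its minimizers lie inside this sphere. By Eq.~\eqref{eq:curv} there is only one. This proves Eq.~\eqref{eq:close}.

\subsection{Free Entropy}

For completeness, we relate $\phi$ to the partition function $\mathcal Z(\beta)=\int e^{-\beta F}$. On the event just considered, $\nabla^2F\preceq(\lambda+K^2)I$ everywhere. Convexity and Eq.~\eqref{eq:curv} also give
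\[
F(\hat w+x)-F(\hat w)\ge\frac{c_0}2(\sqrt L\|x\|-L)\ge\frac{c_0}2(\|x\|_1-L).
\]
Integrating, $(C\beta)^{-L}\le e^{\beta\min F}\mathcal Z(\beta)\le C^L$ for all $\beta\ge1$ and a constant $C$. So $(\beta L)^{-1}\log\mathcal Z(\beta)\to\phi$ in probability as $L\to\infty$ and then $\beta\to\infty$.

For $\lambda>0$ the expectation converges too, since $\lambda I\preceq\nabla^2F\preceq(\lambda+\|A\|^2)I$ and $0\le\min F\le M\log2$ always hold. For $\lambda=0$ the limit must be read in probability, because $\mathcal Z(\beta)=\infty$ whenever a column of $A$ has constant sign.

\end{document}
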